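# Sharp Word-Length Thresholds for $k$-mer Methods in Indel-Free Phylogenetic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many alignment-free methods replace each sequence by its vector of $k$-mer counts. We determine how large $k$ must be for these vectors to distinguish two site pattern distributions. The setting is a fixed number of circular sequences of length $n$, with i.i.d. sites, no indels, positive pattern probabilities, and no two taxa independent. For uniform base frequencies there is a sharp threshold at $k\approx\kappa^*\ln n$, with $\kappa^*$ given explicitly by the marginals on which the distributions differ. Below it no method does asymptotically better than guessing. For other known base frequencies we obtain the threshold whenever it lies in the range where every word is frequent. In particular, DNA counts with uniform base frequencies and $k\le\frac12\log_4n$ cannot separate models with the same pairwise distributions. Under the Jukes–Cantor model with gamma rates of unknown shape, no method based on such counts consistently infers four-taxon trees, even as $k\to\infty$. Above the threshold we give a method that does.

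## 1. Introduction

Inference of a phylogeny from an alignment can use the joint distribution of states in all the taxa at once. Distance methods use only its two-taxon marginals, and for some standard models this is not enough. Pairwise distributions do not determine the edge matrices of the General Markov model (Chang, 1996). When rates vary across sites, they need not even determine the tree (Steel, 2009).

A $k$-mer method reduces the data in a different way. It summarizes each sequence separately by the counts of its words of length $k$, and so avoids alignment. Allman, Rhodes and Sullivant (2017) showed that the joint *distribution* of these count vectors still carries a great deal of information. Its second moments give corrected evolutionary distances, and its third moments identify three-taxon pattern probabilities, even for $k=1$. A data set, however, supplies only one count vector per taxon. We ask what can be learned from that single observation, and how the answer depends on $k$.

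We answer this for a fixed number of circular, indel-free sequences with i.i.d. sites, known base frequencies, positive pattern probabilities, and no independent pair of taxa. Suppose for now that the base frequencies are uniform on $L$ letters. For a set $A$ of at least two taxa, with pattern distribution $P_A$, put
$$\chi_A=L^{|A|}\sum_u P_A(u)^2,\qquad \rho_A=n^{|A|/2-1}\chi_A^{-k/2}.$$
When $k\to\infty$ with $L^k\le n^{1-\delta}$ for some $\delta>0$, the smallest achievable error in estimating $P_A$ is $\min(1,\rho_A)$, up to powers of $k$. Information therefore appears in stages. Pairwise distributions become estimable as soon as $k\to\infty$. A distribution on more taxa becomes estimable when $k/\ln n$ passes
$$\min\left(\frac{|A|-2}{\ln\chi_A},\ \frac1{\ln L}\right).$$
The second entry is the point at which long pieces of the sequences can be assembled and matched. For closely related taxa the first is smaller, and multi-taxon patterns can be estimated while every word still occurs at many unrelated sites.

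Section 2 constructs the estimator from an exact moment formula. Section 3 contains the main results, a matching bound for all $k$-mer methods and the resulting threshold. It also treats linear sequences, whose counts reveal $2k-2$ aligned sites at the ends. Those sites give slowly converging estimates for any $k\to\infty$, which is why we state thresholds for circular sequences. Sections 4 and 5 apply the results to Jukes–Cantor and General Markov models. The longer proofs are in the appendices.

### Comparison to prior work on $k$-mer methods

The closest result is that of Fan, Legried and Roch (2022). For a two-state symmetric model and each fixed $k$, they show that the count distributions on two different trees have total variation distance bounded away from 1. Their proof uses a local limit theorem in fixed dimension. Our bound applies to any positive pattern distribution, allows the dimension to be as large as $n^{1-\delta}$, and is sharp in its exponential dependence on $k$.

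Daskalakis and Roch (2013) and Allman, Rhodes and Sullivant (2017) obtain replicates by counting words in corresponding blocks, and Durden and Sullivant (2019) work with multiple loci. These approaches use positional information that we do not assume. Blanca et al. (2022) and Hera et al. (2025) analyze pairwise estimators of mutation rates. Dencker (2020) studies a practical method that goes beyond pairs by using four-way word matches.

For two taxa the question resembles the broken sample problem, in which one tests two unlabeled i.i.d. samples for independence. Bai and Hsing (2005) and Jiao, Wu and Xu (2025) established the role of $\chi^2$-information there, and this quantity is $\chi_A-1$ for $|A|=2$. Here the words overlap, there are more than two samples, and the samples are dependent under both hypotheses. The likelihood-ratio computation of those papers is then unavailable, and our argument is different.

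## 2. $k$-mer formulas for site pattern probabilities

Fix $m\ge2$ taxa and an alphabet $[L]$ with $L\ge2$. The sequences $S_1,\dots,S_m$ are the rows of an alignment whose columns $\xi_i$, $i\in\mathbb Z/n\mathbb Z$, are i.i.d. with distribution $P$ on $[L]^m$. Let $X_a^W$ count the occurrences of $W\in[L]^k$ in the circular sequence $S_a$. Only $X=(X_a^W)_{a,W}$ is observed. These counts determine the counts of all shorter words, so a method may always decrease $k$.

Fix known positive base distributions $\pi_1,\dots,\pi_m$, and let $\mathcal P$ be the set of strictly positive $P$ with these marginals. We call $P$ *pairwise dependent* if no two-taxon marginal is a product distribution. Put
$$\lambda=\max_{a,w}1/\pi_a(w),$$
so $\lambda\ge L$, with equality for uniform frequencies. Every $k$-mer has probability at least $\lambda^{-k}$. Norms of functions of letters or words are $L^2$ norms for independent letters with the given base distributions. Unless stated otherwise, constants $c,C>0$ depend only on $m$, $L$, the $\pi_a$, and any parameters fixed in the statement.

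For $A\subseteq[m]$ let $P_A$ be the marginal of $P$, let $\pi_A=\bigotimes_{a\in A}\pi_a$, and define
$$\chi_A(P)=\sum_{u\in[L]^A}\frac{P_A(u)^2}{\pi_A(u)},\qquad \rho_A(P)=n^{|A|/2-1}\chi_A(P)^{-k/2}.$$
The function $\chi_A$ is convex. It is at least 1, with equality exactly when $P_A=\pi_A$. Since conditional probabilities are less than 1,
$$\chi_{A'}<\lambda^{|A'\setminus A|}\chi_A\qquad\text{for }A\subsetneq A'.\tag{1}$$
Hence $\chi_A<\lambda^{|A|-1}$ for $|A|\ge2$, and $\rho_{A'}\ge\rho_A$ when $\lambda^k\le n$.

Fix $A$ with $|A|=r\ge2$. A product of counts sums over all ways of choosing one word from each sequence, and few of these choices are homologous. We use weights under which all the others have mean zero. As with spaced words (Leimeister et al., 2014), the weights ignore some positions, but here these positions depend on the taxon.

Divide the first $r\binom r2$ powers of two into sets $I_{ab}$ of size $r$, one for each pair $\{a,b\}\subseteq A$. We call these integers *markers*, and let $z$ be one more than the largest. For each pair choose a function $\varphi_{ab}$ of two letters that has norm 1 and has mean zero in each letter separately. Choose also a function $g$ on $[L]^A$ of norm 1. For words $W=(W_a)_{a\in A}$, write $W(s)$ for the pattern formed by their $s$th letters. For $u\in[L]^A$ set
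$$\tau_u(W)=\prod_{\{a,b\}}\prod_{s\in I_{ab}}\varphi_{ab}\big(W_a(s),W_b(s)\big)\cdot\mathbf 1\{W(z)=u\}\cdot\prod_{s=z+1}^k g\big(W(s)\big),$$
$$U_u=\frac1n\sum_W\tau_u(W)\prod_{a\in A}X_a^{W_a}.$$

**Theorem 2.1.** *Let $P\in\mathcal P$, $k\ge z$ and $n>2rk$. Then*
$$\mathbb E[U_u]=\Theta\,P_A(u),\qquad\text{where }\ \Theta=(\mathbb E_Pg)^{k-z}\prod_{\{a,b\}}(\mathbb E_P\varphi_{ab})^r.$$
*If also $\lambda^k\le n$, then $\operatorname{Var}U_u\le Ck^{2r}n^{r-2}$.*

Normalizing $(U_u)$ to have sum 1 thus estimates $P_A$ whenever $|\Theta|$ dominates the noise. The largest possible value of $\mathbb E_Pg$ is $\sqrt{\chi_A}$, attained when $g$ is proportional to $P_A/\pi_A$. A nearly optimal $g$ can be selected from the data.

**Theorem 2.2.** *There is a constant $C$, and there are statistics $\hat P_A$ and $\hat e_A$ computed from $X$ and the $\pi_a$, with the following property. If $P\in\mathcal P$ and $\lambda^k\le n$, then with probability at least $1-C/k$:*

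*(a) $\|\hat P_A-P_A\|_1\le\hat e_A$;*

*(b) $\hat e_A\le k^C\rho_A(P)$, provided $P$ is pairwise dependent, $k\ge k_0(P)$ and $k^C\rho_A(P)\le1$.*

*The function $k_0$ is locally bounded on the pairwise dependent distributions.*

For fixed $m$ and $L$ the computation takes polynomially many arithmetic operations. For longer words, a standard repeat estimate from sequencing by hybridization (Arratia et al., 1996) gives the following.

**Proposition 2.3.** *Suppose the base frequencies are uniform and $k/\ln n\to\kappa\in(1/\ln L,\infty)$. Then there is an estimator of $P$ from $X$ that is consistent at every pairwise dependent $P\in\mathcal P$.*

These three results are proved in Appendix A.

## 3. Limits of $k$-mer methods

Let $d_k(P,Q)$ be the total variation distance between the distributions of $X$ under $P$ and under $Q$. The smallest possible sum of the two error probabilities of a test between them is $1-d_k(P,Q)$. The next theorem, proved in Appendix B, shows that no function of the counts does substantially better than the polynomials of Section 2.

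**Theorem 3.1.** *Fix $\delta,\varepsilon\in(0,1)$. Suppose $k\ge2$ and $\lambda^k\le n^{1-\delta}$, and let $P,Q\in\mathcal P$ have all entries at least $\varepsilon$. Then*
$$d_k(P,Q)\le Cn^{-c}+Ck^C\sum_{|A|\ge2}\frac{\|P_A-Q_A\|_1}{\min\big(\rho_A(P),\rho_A(Q)\big)}.$$

For distinct $P,Q\in\mathcal P$ define
$$\kappa_0=\min_{A:\,P_A\ne Q_A}\frac{|A|-2}{\ln\max\big(\chi_A(P),\chi_A(Q)\big)},\qquad \kappa^*=\min\left(\kappa_0,\frac1{\ln\lambda}\right).$$
The denominators are positive, since $P_A$ and $Q_A$ cannot both equal $\pi_A$.

**Theorem 3.2.** *Let $P\ne Q$ be in $\mathcal P$, and suppose $k/\ln n\to\kappa$.*

*(a) If $\kappa<\kappa^*$, then $d_k(P,Q)\to0$.*

*(b) Suppose $P$ and $Q$ are pairwise dependent, and either the base frequencies are uniform or $\kappa_0<1/\ln\lambda$. If $\kappa>\kappa^*$, then $d_k(P,Q)\to1$.*

*When $\kappa_0<1/\ln\lambda$, the inequalities on $\kappa$ may be replaced by $k\le\kappa_0\ln n-C'\ln\ln n$ and $k\ge\kappa_0\ln n+C'\ln\ln n$ respectively, for some $C'=C'(P,Q)$.*

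*Proof.* In either version of (a), for large $n$ we have $\lambda^k\le n^{1-\delta}$ for some $\delta>0$, and $k\le\kappa_0\ln n-C'\ln\ln n$. If $C'$ is large, every nonzero term of the sum in Theorem 3.1 has denominator at least $(\ln n)^{C+1}$. The bound therefore tends to zero. The case $k=1$ follows from $k=2$.

For (b), first suppose $\kappa_0<1/\ln\lambda$, and decrease $k$ to $\lceil\kappa_0\ln n+C'\ln\ln n\rceil$. Let $A$ attain the minimum, with $\chi_A(P)\ge\chi_A(Q)$, say. Then $k^C\rho_A(P)\to0$ for large $C'$. Decide in favor of $P$ when
$$\|\hat P_A-P_A\|_1+\hat e_A<\|P_A-Q_A\|_1.$$
Under $P$ this has probability tending to 1 by Theorem 2.2. Under $Q$ it has probability tending to 0, by Theorem 2.2(a) and the triangle inequality. In the remaining case the frequencies are uniform and $\kappa^*=1/\ln L$, so Proposition 2.3 applies. ∎

Since $\chi_A<\lambda^{|A|-1}$, part (a) has a consequence that requires no computation with the model.

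**Corollary 3.3.** *Let $r\ge3$, and suppose $P,Q\in\mathcal P$ agree on every set of fewer than $r$ taxa. If $k\le\frac{r-2}{r-1}\log_\lambda n$, then $d_k(P,Q)\to0$.*

The accuracy in Theorem 2.2 is also optimal up to powers of $k$.

**Corollary 3.4.** *Let $P\in\mathcal P$ and $|A|\ge2$, and suppose $k\to\infty$ with $\lambda^k\le n^{1-\delta}$ for a fixed $\delta>0$. There are $Q_n\to P$ in $\mathcal P$ with $d_k(P,Q_n)\to0$ and, for large $n$,*
$$\|P_A-(Q_n)_A\|_1\ge k^{-C-1}\min(1,\rho_A(P)).$$

*Proof.* Let $H$ be the tensor product of $(1,-1,0,\dots,0)$ for taxa in $A$ and $\pi_a$ for the other taxa. Its only nonzero marginals are on sets $A'\supseteq A$. With $C$ from Theorem 3.1, put $t=k^{-C-1}\min(1,\rho_A(P))$ and $Q_n=P+tH$. As $t\le1/k$, we have $\rho_{A'}(Q_n)\ge c\rho_{A'}(P)\ge c\rho_A(P)$. Now apply Theorem 3.1. ∎

Finally, consider linear sequences. If the first and last $(k-1)$-mers of a sequence differ, they can be read from its counts: they are the only ones that begin and end different numbers of $k$-mers. Thus, with probability tending to 1 as $k\to\infty$ (and $n\ge2k$), the linear counts determine the $2k-2$ end columns and the circular counts. The estimators of Section 2 still apply. The next result, also proved in Appendix B, shows that the end columns are the only gain.

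**Proposition 3.5.** *Under the hypotheses of Theorem 3.1, the total variation distance between the distributions of the linear counts is at most*
$$d_k(P,Q)+\operatorname{TV}\big(P^{\otimes(2k-2)},Q^{\otimes(2k-2)}\big)+Cn^{-c}.$$

The middle term is $O(\sqrt k\,\|P-Q\|_1)$, so Corollary 3.4 holds for linear sequences as well.

## 4. Jukes–Cantor models

For two sequences at Jukes–Cantor distance $t$, we have $\chi_{12}=1+3e^{-8t/3}$. Theorem 2.2 estimates $t$, and Theorem 3.1, applied to the distances $t$ and $t+k^{-C-1}\rho_{12}$, gives a matching bound.

**Corollary 4.1.** *Fix $t>0$ and $\delta>0$, and let $k\to\infty$ with $4^k\le n^{1-\delta}$. The locally minimax error for estimating $t$ from the two count vectors is $(1+3e^{-8t/3})^{-k/2}$, up to powers of $k$.*

For comparison, counting exact word matches corresponds to $g(v,w)=2\cdot\mathbf 1\{v=w\}$. Then $\mathbb E_Pg=\frac12\operatorname{tr}M$, where $M$ is the transition matrix, and $\Theta$ grows like the power of the trace found by Allman, Rhodes and Sullivant. This value of $\mathbb E_Pg$ exceeds 1 only for $t<\frac34\ln3$, while the optimal value $\sqrt{\chi_{12}}$ exceeds 1 at every distance.

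We turn to the JC+Γ model. Take a binary tree with $m\ge4$ leaves and positive edge lengths. Each site has an independent gamma-distributed rate, with mean 1 and unknown shape $\alpha>0$. If $t_A$ is the length of the subtree spanned by a pair or triple $A$, put
$$\theta_A=\left(1+\frac{4t_A}{3\alpha}\right)^{-\alpha}.$$
The nonzero Fourier coefficients of $P_{abc}$ over $\mathbb Z_2\times\mathbb Z_2$ are 1, three copies of each of $\theta_{ab},\theta_{ac},\theta_{bc}$, and six copies of $\theta_{abc}$. Parseval's identity gives
$$\chi_{abc}=1+3(\theta_{ab}^2+\theta_{ac}^2+\theta_{bc}^2)+6\theta_{abc}^2.$$
Let $\chi^*(P)$ be the largest of 4 and the numbers $\chi_{abc}(P)$.

**Theorem 4.2.** *Consider circular sequences under JC+Γ, with $k/\ln n\to\kappa$.*

*(a) There is an estimator of the topology, the edge lengths and $\alpha$ that is consistent at every parameter value with $\kappa>1/\ln\chi^*(P)$.*

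*(b) Suppose $P$ and $Q$ have different shapes and the same pairwise marginals. Then $d_k(P,Q)$ tends to 0 or 1 according as $\kappa$ is below or above $1/\ln\max(\chi^*(P),\chi^*(Q))$.*

*(c) For $m=4$, there is a nonempty open set of parameter values each of which has such a partner with a different topology.*

*Proof.* We first recover $\alpha$ from a triple, a special case of a result of Allman, Ané and Rhodes (2008). Since $2t_{abc}=t_{ab}+t_{ac}+t_{bc}$, the function
$$s\longmapsto\theta_{ab}^{-s}+\theta_{ac}^{-s}+\theta_{bc}^{-s}-2\theta_{abc}^{-s}-1$$
vanishes at $s=0$ and at $s=1/\alpha$. Ordered by exponent, its coefficients have two sign changes. By Descartes' rule for exponential sums, these are its only real zeros and both are simple. So $\alpha$ is determined by $P_{abc}$, stably under small perturbations.

For (a), if $\kappa>1/\ln4$ use Proposition 2.3. Otherwise replace $k$ by $\min(k,\lfloor\log_4n\rfloor)$ and apply Theorem 2.2 to all pairs and triples. The pairwise estimates are consistent, and so is the estimate for the triple with the smallest $\hat e_A$. These give consistent estimates of $\alpha$ and of all $t_{ab}$, from which Neighbor Joining recovers the metric tree.

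In (b), $P$ and $Q$ differ on every triple, because each triple determines the shape. By (1), $\chi_A\le(\chi^*)^{|A|-2}$ for $|A|\ge3$, so larger sets do not lower $\kappa^*$. Theorem 3.2 gives the claim.

For (c), consider this instance of the phenomenon found by Steel (2009):

| Tree | $\alpha$ | Pendant edges 1, 2, 3, 4 | Internal edge |
|---|---|---|---|
| $12\vert34$ | $1$ | $(15,13,3,1)/24$ | $2/24$ |
| $14\vert23$ | $1/2$ | $(483,411,75,3)/432$ | $2/432$ |

Both rows give
$$(\theta_{12},\theta_{34},\theta_{13},\theta_{24},\theta_{14},\theta_{23})=\left(\tfrac9{23},\tfrac9{11},\tfrac9{19},\tfrac9{17},\tfrac12,\tfrac12\right).$$
Pairwise values near these come from the tree $14|23$ with shape $1/s$ near $1/2$ exactly when
$$\theta_{12}^{-s}+\theta_{34}^{-s}=\theta_{13}^{-s}+\theta_{24}^{-s},$$
since positivity of the edge lengths is an open condition. Descartes' rule shows that the solution $s=2$ is simple. It therefore persists under every small perturbation of the parameters in the first row. ∎

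In this example the largest value of $\chi_{abc}$ is $6.087\ldots$, so the threshold is about $0.77\log_4n$. Below it, every method returns the wrong topology with probability at least $\frac12-o(1)$ on one of the two trees. Above it, one method is consistent on both.

## 5. Estimation of General Markov parameters

Consider a three-leaf tree with a positive distribution $\nu$ at its central vertex and positive nonsingular Markov matrices $M_1,M_2,M_3$ on its edges. The distribution $P$ determines these parameters up to a relabeling of the central states (Chang, 1996). Allman, Rhodes and Sullivant deduced that the distribution of 1-mer counts identifies them. Estimating them from one set of counts requires words of logarithmic length.

**Corollary 5.1.** *Suppose the leaf base frequencies are known, and either they are uniform or $\chi_{123}(P)>\lambda$. Let $k/\ln n\to\kappa$, and put $\kappa_1=1/\ln\max(\lambda,\chi_{123}(P))$. If $\kappa>\kappa_1$, the parameters can be consistently estimated from the circular counts, up to relabeling. If $\kappa<\kappa_1$, there are inequivalent parameters arbitrarily nearby whose distribution $Q$ satisfies $d_k(P,Q)\to0$.*

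*Proof.* For $\kappa>\kappa_1$, Theorem 2.2 or Proposition 2.3 estimates $P$ consistently, after decreasing $k$ if necessary. Take parameters whose distribution is closest to the estimate. Any limit point of these parameters has distribution $P$. The matrices $P_{ab}=M_a^{\mathsf T}\operatorname{diag}(\nu)M_b$ are nonsingular, so the limit point has a positive central distribution and nonsingular edge matrices. Chang's uniqueness result then applies to it.

For $\kappa<\kappa_1$, take a distribution $\nu'$ close to $\nu$ that is not a permutation of it. Choose a rotation $O$ close to the identity with $O\sqrt\nu=\sqrt{\nu'}$, and set $K=\operatorname{diag}(\nu')^{-1/2}O\operatorname{diag}(\nu)^{1/2}$. Then $K\mathbf 1=\mathbf 1$ and $K^{\mathsf T}\operatorname{diag}(\nu')K=\operatorname{diag}(\nu)$. So $\nu'$ and the $KM_a$ are valid parameters with the same pairwise marginals. Since $\chi_{123}$ is continuous, Theorem 3.2(a) applies when $\nu'$ is close enough. ∎

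## 6. Conclusions

In the models studied here, the word length decides which features of the pattern distribution survive in the counts. Short words retain the pairwise marginals, which suffice for the Jukes–Cantor model. They do not always suffice once a single parameter for rate variation is added. Theorem 3.2 gives the word length at which the missing information appears.

The results are asymptotic, and we have not optimized the marker positions or tested the estimator on data. The impossibility statements also hold for any larger family of models that includes the indel-free ones, but the thresholds at positive indel rates remain open. So do the thresholds for nonuniform base frequencies when $\kappa_0\ge1/\ln\lambda$, and for a growing number of taxa.

## Appendix A: Proofs for Section 2

Both appendices use the following observation. Let $T$ be a function of several $k$-mers, and let $\tilde T$ be obtained by taking its norm in $j$ of these variables. Every $k$-mer has probability at least $\lambda^{-k}$, so
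$$|T|\le\lambda^{kj/2}\,\tilde T,\qquad\|\tilde T\|=\|T\|.\tag{2}$$

*Proof of Theorem 2.1.* Write $nU_u=\sum_oF_o$, where $o=(o_a)_{a\in A}$ ranges over starting sites and $F_o$ is $\tau_u$ evaluated on the words at those sites. Each of the $n$ constant vectors $o$ has $\mathbb EF_o=\Theta P_A(u)$.

Suppose $o$ is not constant. Join two of its windows when they overlap, and take any connected component. This covers a proper arc of the circle, so it has a leftmost window, belonging to a taxon $a$. Choose $b$ with $o_b\ne o_a$. We claim that some marker $s\in I_{ab}$ of this window lies in a column from which $F_o$ uses no other letter.

Let $a'$ be another taxon in the component, starting $d\ge0$ sites to the right of $a$. If $d=0$, then $a'\ne b$, and $a'$ uses no position of $I_{ab}$. If $d>0$, then $s-d<z$, so $a'$ can use the column of $s$ only if $s-d$ is a marker. Positive differences of powers of two are distinct, so this excludes at most one $s$. At most $r-1$ of the $r$ markers are excluded, which proves the claim.

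The letter of $a$ in this column is independent of all the other letters used, and it appears in a single factor $\varphi_{ab}$. Averaging over it gives $\mathbb EF_o=0$. This proves the formula for the mean.

For $\operatorname{Cov}(F_o,F_{o'})$, form the overlap graph on all $2r$ windows. Suppose some component contains only windows of $o$. If it contains all of them, $F_o$ and $F_{o'}$ are independent. Otherwise $o$ is not constant, and the same argument gives $\mathbb E[F_oF_{o'}]=\mathbb EF_o=0$. Thus the covariance vanishes unless every component contains windows of both $o$ and $o'$.

Suppose there are $j\le r$ such components, and select one window of $o$ in each. The selected words are independent, so applying (2) to the others gives $\mathbb EF_o^2\le\lambda^{k(r-j)}$. The same bound holds for $o'$, and hence for the absolute covariance. There are at most $Ck^{2r}n^j$ placements with $j$ components. Therefore
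$$\operatorname{Var}(nU_u)\le Ck^{2r}\sum_{j=1}^rn^j\lambda^{k(r-j)}\le Ck^{2r}n^r.\qquad∎$$

*Proof of Theorem 2.2.* We may assume $k$ is large. Let each $\varphi_{ab}$ range over an orthonormal basis of the functions with mean zero in each letter. Let $g$ range over a $(1/k)$-net of the unit sphere, chosen so that there are at most $Ck^{L^r}$ choices in all. Put $t=k^{r+L^r}n^{r/2-1}$. By Theorem 2.1, Chebyshev's inequality and a union bound, with probability at least $1-C/k$ every choice satisfies
$$\sum_u|U_u-\Theta P_A(u)|\le t.\tag{3}$$

Select the choice for which $\hat\Theta=\sum_uU_u$ has the largest absolute value. Set $\hat P_A(u)=U_u/\hat\Theta$ and $\hat e_A=2t/|\hat\Theta|$. If $\hat\Theta=0$, take $\hat P_A=\pi_A$ and $\hat e_A=\infty$. From (3) we get $|\hat\Theta-\Theta|\le t$, and then $\sum_u|U_u-\hat\Theta P_A(u)|\le2t$. This is (a).

If $P$ is pairwise dependent, each pair has a basis function with $\mathbb E_P\varphi_{ab}\ne0$. Some $g$ in the net has $\mathbb E_Pg\ge(1-1/k)\sqrt{\chi_A}$. So some choice has $|\Theta|\ge c(P)\chi_A^{k/2}$, with $c(P)$ positive and continuous. Put $C_0=r+L^r+1$. If $k^{C_0}\rho_A\le1$, then $t\le\chi_A^{k/2}/k$. For $k\ge4/c(P)$ the selected choice thus has $|\hat\Theta|\ge\frac12c(P)\chi_A^{k/2}$, and $\hat e_A\le k^{C_0}\rho_A$. ∎

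*Proof of Proposition 2.3.* Let $\ell=\lceil(\ln n)^2\rceil$. Call a word of length $\ell$ a *contig* of $S_a$ if all its $k$-mers occur in $S_a$ and all its $(k-1)$-mers occur exactly once there. Contigs are determined by the counts, and each is a substring of $S_a$. Two $(k-1)$-mers at distinct sites agree with probability $L^{1-k}$, whether or not they overlap. So the $m$ substrings of length $\ell$ starting at site 0 are all contigs, except with probability at most $m\ell nL^{1-k}\to0$.

The bounded differences inequality and a union bound show that, with probability tending to 1, the following hold to within $(\ln n)^{-1/4}$ in $\ell^1$. Every $m$-tuple of length-$\ell$ substrings with a common start has empirical pattern distribution $P$. Every pair with different starts has the uniform empirical distribution on $[L]^2$.

Choose one contig per taxon so as to maximize the smallest distance of a pairwise empirical distribution from uniform. By pairwise dependence, the chosen contigs have a common start with probability tending to 1. Return their empirical pattern distribution. ∎

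## Appendix B: Proofs for Section 3

We first show that the distribution of the counts changes little under a small translation. This lets us cut the alignment into a bounded number of independent circles. Following Lindeberg's method, we then change $P$ to $Q$ on one circle at a time, and use the other circles to smooth the test function.

Let $J$ be an integer, to be chosen in terms of $\delta$ alone. A *circle* is a circular alignment of length between $n/(2J)$ and $n$, with i.i.d. columns whose distribution is in $\mathcal P$ and has all entries at least $\varepsilon$. Different circles may have different column distributions. We assume $n$ is large, as Theorem 3.1 is trivial for bounded $n$. Constants and the required size of $n$ may depend on $J$, but the numbers of circles required in the lemmas do not. Put
$$\eta=n^{-\delta/5},\qquad\zeta=n^{-\delta/50}.$$

Count vectors lie in $\mathbb Z^{\mathcal E}$, where $\mathcal E=[m]\times[L]^k$, with basis $e_{a,W}$. Let $\Gamma$ consist of the integer vectors $v$ satisfying
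$$\sum_Wv_{a,W}=0,\qquad\sum_wv_{a,Vw}=\sum_wv_{a,wV}$$
for every taxon $a$ and every $(k-1)$-mer $V$. The total count vectors of two collections of circles with the same total length differ by an element of $\Gamma$.

Let $N_a(U)$ be the count vector of a linear word $U$ in taxon $a$. A *switch* is a vector $N_a(U')-N_a(U)$, where $U$ and $U'$ have length $2k-1$ and agree except possibly in the middle letter. Switches lie in $\Gamma$ and have $\ell^1$ norm at most $2k$. Let $\mu$ be the distribution of a switch when $a$ is uniform and all letters, including both middle letters, are independent with distribution $\pi_a$.

Write $W^-$ and $W^+$ for the first and last $k-1$ letters of $W$. Define a linear map by
$$\Pi e_{a,W}=\mathbb E\big[N_a(Wy)-N_a(W^-wy)\big],$$
where $w$ and the $k-1$ letters of $y$ are independent with distribution $\pi_a$. With $p_a(V)=\mathbb EN_a(Vy)$, this equals
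$$e_{a,W}+p_a(W^+)-p_a(W^-)-\mathbb Ee_{a,wy}.$$
So $\Pi$ is the identity on $\Gamma$. The same holds for the map $\gamma$ obtained by setting $w$ and all letters of $y$ equal to 1. Each $\gamma e_{a,W}$ is a switch, so every $v\in\Gamma$ is a sum of $\|v\|_1$ switches.

**Lemma B.1.** *Let $Y$ be the count vector of a circle, conditioned on all columns outside an arc of length at least $n/(4J)$. Then $\operatorname{TV}(Y,Y+\sigma)\le\eta$ for every switch $\sigma$. Consequently $\operatorname{TV}(Y,Y+v)\le\eta\|v\|_1$ for all $v\in\Gamma$.*

Entropy increments, used as in Kaimanovich and Vershik (1983) and Benjamini et al. (2015), give such a bound for an average switch. We reach every switch by an induction on the number of prescribed letters.

*Proof.* Fix a taxon $a$ and middle letters $w\ne w'$. Write $\sigma(x,y)$ for the switch with left and right contexts $x,y\in[L]^{k-1}$, both numbered outward from the middle. Then
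$$\sigma(x,y)=\sum_{l=0}^{k-1}\psi_l(x_1,\dots,x_l;\,y_1,\dots,y_{k-1-l}),\tag{4}$$
where each $\psi_l$ is a difference of two basis vectors.

*Step 1: reduction to a random sum.* Place $\lfloor n/(8Jk)\rfloor$ disjoint windows of length $2k-1$ in the arc. Fix two patterns that differ only in taxon $a$, where they show $w$ and $w'$. Generate the middle column of each window as follows. With probability $2\varepsilon$, choose between these two patterns by a fair bit. Otherwise, draw from the remaining mass.

Except with probability $e^{-cn/k}$, at least $M_0=\lfloor\varepsilon n/(10Jk)\rfloor$ windows use a bit. Given everything except the first $M_0$ of these bits, $Y$ is a translate of $Z_{M_0}$, where
$$Z_M=\sum_{j=1}^MB_j\sigma_j.$$
Here the $B_j$ are fair bits, and the $\sigma_j$ have independent contexts with letters drawn from $\pi_a$.

All entropies below are conditional on the contexts, and averaged over them. With a further fair bit $B$, put
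$$\iota_M(v)=H(Z_M+Bv)-H(Z_M)=I(B;Z_M+Bv).$$
Adding independent noise cannot increase mutual information, so $\iota_M$ is nonincreasing in $M$. Also $\iota_M(v)$ is the average Jensen–Shannon divergence between $Z_M$ and $Z_M+v$. The square root of that divergence is a metric (Endres and Schindelin, 2003), so
$$\iota_M(\pm v_1\pm\dots\pm v_q)\le q\sum_{i=1}^q\iota_M(v_i).\tag{5}$$
By Pinsker's inequality, $\operatorname{TV}(Y,Y+v)\le e^{-cn/k}+\sqrt{2\iota_{M_0}(v)}$. It therefore suffices to prove $\iota_{M_0}(\sigma(x,y))\le n^{-\delta/2}$ for all $x,y$.

*Step 2: an entropy inequality.* Let $\mathcal C$ be a set of contexts of probability $p>0$. Suppose that on $\mathcal C$ we have $\sigma=\sigma'+\sigma''$, where $\sigma'$ is a switch supported on a fixed set of $D$ coordinates. We claim that
$$\mathbb E[\iota_{2M}(\sigma)\mid\mathcal C]\le\frac{D\ln(2kM+1)}{Mp}+\mathbb E[\iota_M(\sigma'')\mid\mathcal C].\tag{6}$$
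Let $V=V'+V''$ be the sum of the terms $B_j\sigma_j$ with $M<j\le2M$ whose contexts lie in $\mathcal C$, split in the same way. Add these terms to $Z_M$ one at a time. Each entropy increment is a mutual information, which can only decrease if the omitted terms are added as noise. Hence
$$H(Z_M+V)-H(Z_M)\ge Mp\,\mathbb E[\iota_{2M}(\sigma)\mid\mathcal C].$$
On the other hand, $H(Z_M+V)\le H(V')+H(Z_M+V'')$, and $H(V')\le D\ln(2kM+1)$. Adding the terms of $V''$ one at a time, and now removing noise, gives
$$H(Z_M+V'')-H(Z_M)\le Mp\,\mathbb E[\iota_M(\sigma'')\mid\mathcal C].$$
Together these prove (6).

*Step 3: induction.* A *class of type $(i,j)$* is a set of contexts defined by prescribing $x_1,\dots,x_i$ and $y_1,\dots,y_j$. For $0\le\ell\le k-1$, let $\beta_M(\ell)$ be the maximum of $\mathbb E[\iota_M(\sigma)\mid\mathcal C]$ over classes with $i+j\le\ell$. Put $\beta_M(\ell)=0$ for $\ell<0$, and let $s=\lceil\frac\delta4\log_Ln\rceil$.

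Fix such a class, and draw independent random contexts $x^*,y^*$. Let $\bar x$ agree with $x$ through position $k-1-j+s$ and with $x^*$ afterward. Let $\bar y$ agree with $y$ through position $k-1-i+s$ and with $y^*$ afterward. For fixed $x^*,y^*$, apply (6) with $\sigma'=\sigma(\bar x,\bar y)$. Each of its terms in (4) involves at most $k-1-i-j+s$ unprescribed letters of $x$ and $y$. Thus $D\le2kL^{k-i-j+s}$ and $p\ge\lambda^{-i-j}$, so
$$D/p\le2kL^s\lambda^k\le Ckn^{1-3\delta/4}.$$

The remainder is
$$\sigma''=\big[\sigma(x,y)-\sigma(\bar x,y)\big]+\big[\sigma(\bar x,y)-\sigma(\bar x,\bar y)\big].$$
In the first bracket only terms with $l>k-1-j+s$ survive. That bracket is zero if $j\le s$. Otherwise it is unchanged when the letters of $y$ beyond position $j-s$ are resampled. It is then a difference of two switches, each distributed, after averaging over $x^*$, as a switch from a class of type $(i,j-s)$. Likewise, the second bracket is zero or a difference of two switches from classes of type $(i-s,j)$. Averaging (6) over $x^*,y^*$ and using (5), we get for $M\le n$
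$$\beta_{2M}(\ell)\le\frac{Ckn^{1-3\delta/4}\ln n}{M}+16\,\beta_M(\ell-s).$$
Since $k/s\le4/\delta$, a bounded number of iterations gives $\beta_{M_0}(k-1)\le Ck^2n^{-3\delta/4}\ln n$.

*Step 4: arbitrary contexts.* Fix any $x,y$. Let $x^{(l)}$ agree with $x$ through position $l$ and with $x^*$ afterward, and define $y^{(l)}$ similarly. Then
$$\sigma(x,y)=\sum_{l=0}^{k-1}\sigma\big(x^{(l)},y^{(k-1-l)}\big)-\sum_{l=0}^{k-2}\sigma\big(x^{(l)},y^{(k-2-l)}\big).$$
Indeed, for the part $\psi_q$ of (4), term $l$ of the second sum cancels term $l$ of the first when $l<q$, and term $l+1$ when $l\ge q$. What remains is $\psi_q(x,y)$. Every switch on the right is drawn from a class with $i+j\le k-1$. By (5),
$$\iota_{M_0}(\sigma(x,y))\le4k^2\beta_{M_0}(k-1)\le n^{-\delta/2}.\qquad∎$$

In what follows $G$ is a bounded function from $\mathbb Z^{\mathcal E}$ to a Hilbert space, and $\nabla_vG(x)=G(x+v)-G(x)$. A *smoothing operator* has the form $\mathcal SG(x)=\mathbb EG(x+Z)$, where $Z$ is the total count vector of some independent circles. These operators commute with each other and with every $\nabla_v$, and they do not increase supremum norms.

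**Lemma B.2.** *Fix $K\ge1$. If $\mathcal S$ uses enough circles, in terms of $K$ and $\delta$, then for all $x$ and all $v\in\Gamma$ with $\|v\|_1\le(\ln n)^2$,*
$$\|\nabla_v\mathcal SG(x)\|\le\zeta\,(\mathcal S\|G\|)(x)+n^{-K}\|G\|_\infty.$$

*Proof.* We extract a binomial component, as in Davis and McDonald (1995). Fix a nonzero switch $\sigma$ and put $M=\lfloor n^{\delta/10}\rfloor$. If $f$ is the mass function of the counts of one circle, let $f'(y)=\min_{0\le j\le M}f(y+j\sigma)$. By Lemma B.1, $f'$ has mass at least $1-M\eta\ge1-n^{-\delta/10}$. Moreover $f$ dominates the convolution of $f'$ with the distribution of $\operatorname{Bin}(M,\frac12)\sigma$. With enough circles, therefore, $Z$ has an independent summand $\operatorname{Bin}(M,\frac12)\sigma$ outside a mixture component of weight at most $n^{-K-2}$.

Consecutive binomial probabilities have ratio $1+O(M^{-1/3})$ within $M^{2/3}$ of the mean, and the remaining mass is $O(e^{-cM^{1/3}})$. So the mass function $f_Z$ satisfies
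$$|f_Z(y-\sigma)-f_Z(y)|\le Cn^{-\delta/30}f_Z(y)+E_\sigma(y),$$
where $E_\sigma\ge0$ and $\sum_yE_\sigma(y)\le3n^{-K-2}$. Iterating along at most $(\ln n)^2$ switches with sum $v$ gives $|f_Z(y-v)-f_Z(y)|\le\zeta f_Z(y)+E_v(y)$, with $\sum_yE_v(y)\le n^{-K}$. Multiply by $\|G(x+y)\|$ and sum over $y$. ∎

Let $\nabla G(x)$ denote the function $\sigma\mapsto\nabla_\sigma G(x)$, with the $L^2(\mu)$ norm. Then $\nabla G$ again takes values in a Hilbert space.

**Lemma B.3.** *If a smoothing operator $\mathcal T$ uses enough circles, in terms of $\delta$, then*
$$\|\nabla\mathcal TG\|_\infty\le C\sqrt{k/n}\,\|G\|_\infty.$$

*Proof.* Take $\|G\|_\infty\le1$. Suppose $G_0$ is a smoothing of $G$ with $\|\nabla G_0\|_\infty\le t$; initially $G_0=G$ and $t=2$. Let $G_1=\mathcal SG_0$, with $\mathcal S$ as in Lemma B.2 for $K=1$. Let $G_2(x)=\mathbb EG_1(x+Y)$, where $Y$ is the count vector of one more circle.

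Fix $x$. Let $\omega$ be the columns of this circle at sites $-k+1,\dots,k-1$, and put $\Phi(\omega)=\mathbb E[G_1(x+Y)\mid\omega]$. The circle contains at least $cn/k$ disjoint translates of this window. The corresponding centered conditional expectations are orthogonal, and have equal norms by rotation invariance. Bessel's inequality gives $\mathbb E\|\Phi-\mathbb E\Phi\|^2\le Ck/n$; compare Dembo, Kagan and Shepp (2001).

Obtain $\omega'$ by resampling the middle letter of a uniformly chosen taxon $a$ from $\pi_a$. The resulting switch $\sigma$ has distribution $\mu$. The distribution of $\omega'$ has density at most $1/\varepsilon$ with respect to that of $\omega$. Hence
$$\Phi(\omega')-\Phi(\omega)=\mathbb E\big[\nabla_\sigma G_1(x+Y)\mid a,\omega,\omega'\big]$$
has $L^2$ norm at most $C\sqrt{k/n}$.

Let $Y^*$ be the count vector after replacing $\omega$ by an independent copy. It has the distribution of $Y$ and is independent of $(a,\omega,\omega')$. Also $Y-Y^*\in\Gamma$ has $\ell^1$ norm at most $6mk$. Lemma B.2, applied to $\nabla_\sigma G_0$, gives
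$$\|\nabla_\sigma G_1(x+Y)-\nabla_\sigma G_1(x+Y^*)\|\le\zeta\,(\mathcal S\|\nabla_\sigma G_0\|)(x+Y^*)+2/n.$$
Take conditional expectations given $(a,\omega,\omega')$, and then $L^2$ norms. By the independence of $Y^*$ and Minkowski's inequality,
$$\|\nabla G_2(x)\|\le C\sqrt{k/n}+\zeta t+2/n.$$
Repeating this construction $\lceil25/\delta\rceil$ times proves the lemma. ∎

**Lemma B.4.** *Let $d=\lceil100/\delta\rceil$. Let $G=\mathcal Tf$, where $f$ is real with $|f|\le1$ and $\mathcal T$ uses enough circles, in terms of $\delta$. For each $x$ there are $q$-linear forms $T_q$ on $\mathbb R^{\mathcal E}$, $1\le q<d$, such that:*

*(a) for $v\in\Gamma$ with $\|v\|_1\le6mk$,*
$$\Big|G(x+v)-G(x)-\sum_{q=1}^{d-1}T_q(v,\dots,v)\Big|\le Ck^Cn^{-2};$$

*(b) for any taxa $a_1,\dots,a_q$, the function $(W_1,\dots,W_q)\mapsto T_q(e_{a_1,W_1},\dots,e_{a_q,W_q})$ has norm at most $C(k/n)^{q/2}$.*

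*Proof.* Applying Lemma B.2 to disjoint groups of circles gives
$$\|\nabla_{\sigma_1}\cdots\nabla_{\sigma_q}G\|_\infty\le(2\zeta)^q\tag{7}$$
for all switches $\sigma_i$ and all $q\le d^2$. Put $F(v)=G(x+\gamma v)$ for $v\in\mathbb Z^{\mathcal E}$, so $F(v)=G(x+v)$ on $\Gamma$. Let
$$p(v)=\sum_{|\mathbf i|<d^2}\binom v{\mathbf i}\nabla^{\mathbf i}F(0)$$
be its Newton polynomial, where $\mathbf i$ is a multi-index. The coordinate differences of $F-p$ of order less than $d^2$ vanish at 0, and those of order $d^2$ are bounded by (7). Summing along monotone lattice paths, one order at a time, yields
$$|F(v)-p(v)|\le(2\zeta\|v\|_1)^{d^2}.\tag{8}$$

Write $p(v)=G(x)+\sum_{1\le q<d^2}T_q^\circ(v,\dots,v)$ with symmetric forms $T^\circ_q$. A monomial of degree $q$ arises only from multi-indices with the same support and $|\mathbf i|\ge q$. There are boundedly many of these, so (7) bounds every entry of $T_q^\circ$ by $C\zeta^q$. Since $\zeta^d\le n^{-2}$, statement (a) holds for the forms $T^\circ_q$ with $q<d$.

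Now fix $q<d$. We have $q!\,T_q^\circ(\sigma_1,\dots,\sigma_q)=\partial_{\sigma_1}\cdots\partial_{\sigma_q}p(0)$. On polynomials the directional derivative $\partial_\sigma$ equals the terminating series $\ln(1+\nabla_\sigma)$. So $T_q^\circ(\sigma_1,\dots,\sigma_q)$ is a fixed linear combination of the values
$$\nabla_{\sigma_1}\cdots\nabla_{\sigma_q}p(u),\qquad u=\sum_ij_i\sigma_i,\quad0\le j_i<d^2.$$
By (8), replacing $p$ by $G(x+\cdot)$ in these values costs at most $Ck^Cn^{-2d}\le n^{-d}$. Write $G=\mathcal SG'$, with $\mathcal S$ as in Lemma B.2 for $K=d$. That lemma removes the shifts $u$, and gives
$$|T_q^\circ(\sigma_1,\dots,\sigma_q)|\le C\big(\mathcal S|\nabla_{\sigma_1}\cdots\nabla_{\sigma_q}G'|\big)(x)+Cn^{-d}.$$
Apply Lemma B.3 to $q$ disjoint groups of the circles used in $G'$. It shows that the right side has $L^2(\mu^{\otimes q})$ norm at most $C(k/n)^{q/2}$.

Finally put $T_q=T_q^\circ(\Pi\,\cdot,\dots,\Pi\,\cdot)$. This preserves (a), since $\Pi$ fixes $\Gamma$. The vector $\Pi e_{a,W}$ is the conditional mean of a $\mu$-distributed switch given its taxon $a$ and the first $k$-mer $W$ of $U'$. Jensen's inequality gives (b). ∎

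*Proof of Theorem 3.1.* Choose $J$ so that $J-1$ circles suffice in Lemma B.4. Cut the alignment into $J$ nearly equal arcs and close each into a circle, with count vectors $Y_1,\dots,Y_J$. The difference $X-\sum_jY_j$ lies in $\Gamma$, has $\ell^1$ norm at most $2mJk$, and is determined by the columns within $k$ of the cuts. Lemma B.1 gives $\operatorname{TV}(X,\sum_jY_j)\le2mJk\eta$ under both $P$ and $Q$.

Now change the column distribution from $P$ to $Q$ on one circle at a time. Let $Y$ be the count vector of the circle being changed. It suffices to bound $|\mathbb E_QG(Y)-\mathbb E_PG(Y)|$, where $G$ is a function bounded by 1 that has been smoothed by the other circles. Differentiating along the segment from $P$ to $Q$ and using rotation invariance,
$$|\mathbb E_QG(Y)-\mathbb E_PG(Y)|\le n\max_{R\in[P,Q]}\big|\mathbb E_R[h(\xi_0)G(Y)]\big|,\qquad h=\frac{Q-P}R.\tag{9}$$

Fix $R$, and define $\omega$ and $Y^*$ as in the proof of Lemma B.3. Condition on the columns outside $\omega$ and on its independent copy. This fixes $Y^*$, and leaves the columns of $\omega$ i.i.d. with distribution $R$. Apply Lemma B.4 with $x=Y^*$ and $v=Y-Y^*$. The constant term contributes nothing, because $\mathbb E_Rh=0$. The remainder contributes at most $Ck^C/n$ to (9).

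The vector $v$ is a sum of at most $6mk$ terms $\pm e_{a,W}$, one for each word meeting the window in the original or the resampled alignment. Call a word *central* if it belongs to the original alignment and covers site 0. Expanding the forms gives at most $Ck^C$ expressions
$$\mathbb E_R\big[h(\xi_0)\,T_q(e_{a_1,W_1},\dots,e_{a_q,W_q})\big].\tag{10}$$
In one of these, let $A$ be the set of taxa of the central words. The second factor depends on $\xi_0$ only through the taxa in $A$. So $h$ may be replaced by its conditional mean $(Q_A-P_A)/R_A$. This is zero if $|A|\le1$, and otherwise has absolute value at most $\|P_A-Q_A\|_1/\varepsilon$.

Select one central word for each taxon in $A$, and apply (2) to the other $q-|A|$ variables. The selected words lie within $\omega$. Let $A(s)$ be the set of taxa whose selected word covers site $s$. The joint density of the selected words, relative to independent words, has squared norm
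$$\chi_A(R)\prod_{s=1}^{k-1}\chi_{A(s)}(R)\,\chi_{A(s-k)}(R).$$
Each selected word covers exactly one of $s$ and $s-k$, so $A(s)$ and $A(s-k)$ partition $A$. The corresponding factor equals $\chi_A(R)$ if one part is empty, and is at most $\lambda^{|A|-2}$ otherwise, by (1). The Cauchy–Schwarz inequality and Lemma B.4(b) now bound the absolute value of (10) by
$$C\|P_A-Q_A\|_1\,\lambda^{k(q-|A|)/2}\left(\frac kn\right)^{q/2}\max\big(\chi_A(R),\lambda^{|A|-2}\big)^{k/2}.$$
Since $\lambda^k\le n$, its contribution to (9) is at most
$$Ck^C\|P_A-Q_A\|_1\,n^{1-|A|/2}\max\big(\chi_A(R),\lambda^{|A|-2}\big)^{k/2}.$$

If $\chi_A(R)<\lambda^{|A|-2}$, then $|A|\ge3$, and this is at most $Ck^C(\lambda^k/n)^{1/2}\le Ck^Cn^{-\delta/2}$. Otherwise it equals $Ck^C\|P_A-Q_A\|_1/\rho_A(R)$, and convexity of $\chi_A$ gives $\rho_A(R)\ge\min(\rho_A(P),\rho_A(Q))$. Summing over the expressions (10) and the $J$ circles, and recalling that $k=O(\ln n)$, completes the proof. ∎

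*Proof of Proposition 3.5.* The linear counts are a function of the circular counts $X$ and the $2k-2$ end columns $E$. Let $X^*$ be the circular count vector after replacing $E$ by an independent copy. Then $X-X^*\in\Gamma$ has $\ell^1$ norm at most $6mk$, and is determined by the old and new columns within $2k$ of the ends. By Lemma B.1, $(X,E)$ and $(X^*,E)$ are within $6mk\eta$ in total variation, under both $P$ and $Q$. The vector $X^*$ has the distribution of $X$ and is independent of $E$. The claim follows because total variation is subadditive for product distributions. ∎
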